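# A Short Proof of Root-$n$ Normality for the Approximate Minimax Estimator of Average Regression Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu (2022, Theorem 5.1) gives rate conditions under which a ridge-penalized balancing estimator of an average regression functional is asymptotically linear and normal. We give a short proof that compares the balancing weights with the sample projection of the Riesz representer. It needs one exact identity, three variance calculations and one elementary eigenvalue bound, and it quotes no matrix concentration inequality. Under the original assumptions we obtain an explicit bound on the remainder. For a fixed model with a nonzero Riesz representer, asymptotic linearity and normality follow with no added condition. The printed theorem omits some vanishing remainder terms. Outside the case just described, it also needs three conditions that its proof uses tacitly: a regression function bounded in mean square, a vanishing approximation error, and Lindeberg's condition. We prove the theorem with these corrections and show by examples that none can be dropped.

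## 1 Introduction

The average treatment effect and many other policy parameters are averages of a linear transformation of a regression function. They can be estimated by weighting the outcomes so that a list of $k$ controls or series terms is approximately balanced. Qiu (2022) selects the weights by a finite-sample minimax criterion. The main asymptotic result of that paper, Theorem 5.1, gives conditions under which the estimator is root-$n$ normal without debiasing or cross-fitting.

The original proof is the only one we know. It rests on twelve lemmas and on two results about random matrices: the matrix Chernoff inequality (Tropp, 2015) and Rudelson's law of large numbers (Belloni et al., 2015, Lemma 6.2). Much of this work arises because the coefficients of the weights are compared with population projection coefficients, and the resulting error must be translated back to the sample.

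We work in the sample throughout. Without a penalty, the weights equal the *sample* projection of the Riesz representer plus a correction for its chance imbalance. Their error therefore has two orthogonal parts. The first is no larger than the approximation error, because projections are contractions. The second is linear in a centered i.i.d. average. A deterministic inequality then restores the penalty. No coefficient vector has to be shown consistent, and the sample Gram matrix need be shown neither to converge nor to be bounded above. We need only a lower bound on its smallest eigenvalue, which we prove by deleting one observation.

The ingredients come from two lines of work. The first concerns series estimation. Bounding a bias through sample projection residuals goes back at least to Donald and Newey (1994). The unpenalized weights are those of Newey and Robins (2018), and the link between exact balance and least squares is well known (Robins et al., 2007; Kline, 2011; Bruns-Smith et al., 2023). Our three variance calculations, and the Cauchy–Schwarz bound on the own-observation bias, are as in Qiu (2022) and are reproved here.

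The second line concerns exchangeability. Our eigenvalue bound is, up to constants, a case of the matrix Chernoff inequality. Its proof combines the rank-one case of the mean value trace inequality of Mackey et al. (2014, Lemma 3.4) with a leave-one-out step like the one Mourtada and Rosasco (2022) use for ridge regression. A scalar relative is the size-bias method of Ghosh and Goldstein (2011).

Related efficiency theorems have different hypotheses. Newey and Robins (2018) use cross-fitting and splines. Hirshberg et al. (2019) treat a retargeted mean in a reproducing kernel Hilbert space, and Kong (2025) treats minimax weights over a fixed Donsker class. Han and Ding (2026), whose proofs we have not seen, study least squares sieve imputation for the average treatment effect.

Section 2 describes the framework. Section 3 states the theorem and compares it with the printed version. The Appendix contains the complete proof and the examples. Qiu's separate results on variance estimation and many-regressor asymptotics (Theorems 5.2 and 5.3) are not treated.

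## 2 General framework

### 2.1 Setup

We observe $n$ i.i.d. copies $(Y_i,W_i)$ of $(Y,W)\sim\mathbb P$, with $W\in\mathcal W$. Let $\gamma_0(w):=\mathbb E[Y|W=w]$ be square integrable, and put $e:=Y-\gamma_0(W)$. For a known function $m(w,f)$ that is linear in $f$, the target is
$$\theta_0:=\mathbb E[m(W,\gamma_0)].$$
The Riesz representer $\alpha_0$ satisfies
$$\mathbb E[m(W,f)]=\mathbb E[\alpha_0(W)f(W)]\quad\text{for all square integrable } f. \tag{2.1}$$
Both $\mathbb P$ and $m$ may depend on $n$. When neither does, we call the model *fixed*.

We write $\mathbb E_n$ for the sample average, $\|\cdot\|$ for the Euclidean norm, $\|f\|_{\mathbb P,2}:=(\mathbb Ef^2)^{1/2}$ and $\|f\|_{\mathbb P,\infty}:=\sup_{w}|f(w)|$. The argument $W$ is often suppressed. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$ and of any other index.

### 2.2 The estimator

Let $p=(p_1,\dots,p_k)'$ be a vector of $k=k(n)$ functions on $\mathcal W$ with linear span $\Theta_n$. We take $k\ge2$, so that $\log k>0$. Put
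$$G:=\mathbb E[pp'],\qquad \hat G:=\mathbb E_n[pp'],\qquad \hat P:=\mathbb E_n[m(W,p)],$$
where $m$ acts on $p$ coordinatewise. For a penalty $\lambda_n\ge0$, Qiu's balancing plug-in estimator is
$$\tilde\theta_{BP}:=\mathbb E_n[\tilde\alpha Y],\qquad \tilde\alpha:=p'(\hat G\hat G+\lambda_n\hat G)^-\hat G\hat P,$$
where $(\cdot)^-$ is the Moore–Penrose inverse. If $\hat G$ is invertible, then
$$\tilde\theta_{BP}=\hat P'(\hat G+\lambda_nI)^{-1}\mathbb E_n[pY]. \tag{2.2}$$

## 3 Asymptotic results

Let $\mathcal L_n$ be the $L^2(\mathbb P)$ projection onto $\Theta_n$, and let $u:=\gamma_0-\mathcal L_n\gamma_0$. Put $\xi_k:=\sup_w\|p(w)\|$. Given a class $\mathcal H$ containing $\gamma_0$, let $\ell_k$ be the supremum of $\|\mathcal L_nf\|_{\mathbb P,\infty}/\|f\|_{\mathbb P,\infty}$ over nonzero bounded $f\in\mathcal H+\Theta_n$. The next four assumptions are those of Qiu (2022), under the same labels.

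**Assumption O.** The setup of Section 2.1 holds, and:

1. $\mathbb E[m^2(W,\gamma_0)]\lesssim1$ and $\mathbb E\alpha_0^2\lesssim1$;
2. $\sup_w\mathbb E[e^2|W=w]\lesssim1$;
3. $\mathbb E[m^2(W,f)]\lesssim\mathbb Ef^2$ for $f\in\{p_1,\dots,p_k,u\}$.

**Assumption S.**

1. The eigenvalues of $G$ are bounded above and away from zero, uniformly in $n$.
2. For some $\beta_b,a_b\in\mathbb R^k$, the errors $\mathbf r_{\gamma_0}:=\|\gamma_0-\beta_b'p\|_{\mathbb P,\infty}$ and $\mathbf r_{\alpha_0}:=\|\alpha_0-a_b'p\|_{\mathbb P,\infty}$ are finite.

**Assumption P.** $\sqrt n\,\lambda_n\to0$.

**Assumption L.** Each of $\xi_k^2\log k/n$, $\ \sqrt n\,\mathbf r_{\alpha_0}\mathbf r_{\gamma_0}$, $\ \mathbf r_{\alpha_0}$ and $(\|\alpha_0\|_{\mathbb P,\infty}\wedge\ell_k)\mathbf r_{\gamma_0}$ tends to zero.

We also name two conditions that the original proof uses without listing them.

**Assumption N.** $\|\gamma_0\|_{\mathbb P,2}\lesssim1$ and $\mathbf r_{\gamma_0}\to0$.

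In a fixed model with $\alpha_0\ne0$, Assumption N adds nothing. Its first part is then trivial. Its second part follows from the last condition of Assumption L, because $\ell_k\ge1$ (take $f=\gamma_0+tp_1$ and let $t\to\infty$).

Define the influence function and the remainder by
$$\phi:=m(W,\gamma_0)+\alpha_0(W)e-\theta_0,\qquad R_n:=\sqrt n(\tilde\theta_{BP}-\theta_0)-\sqrt n\,\mathbb E_n\phi,$$
and put
$$\delta_n:=\frac{\xi_k}{\sqrt n}+\mathbf r_{\alpha_0}+\sqrt n\,\mathbf r_{\alpha_0}\mathbf r_{\gamma_0}+\big[1+(\|\alpha_0\|_{\mathbb P,\infty}\wedge\ell_k)\big]\mathbf r_{\gamma_0}+\sqrt n\,\lambda_n\big(1+\|\gamma_0\|_{\mathbb P,2}\big).$$

**Theorem 3.1.** *Let Assumptions O, S, P and L hold, and let $\xi_k^2\mathbf r_{\gamma_0}/\sqrt n\to0$.*

*(i) The remainder satisfies*
$$R_n=O_p\Big(\frac{\xi_k^2}{\sqrt n}\mathbf r_{\gamma_0}+\delta_n\Big).$$
*Under Assumption N, $\delta_n\to0$, and hence $R_n=o_p(1)$.*

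*(ii) Let Assumption N hold, and let $\mathbb E\phi^2$ be bounded away from zero. Then*
$$\sqrt n\,(\mathbb E\phi^2)^{-1/2}(\tilde\theta_{BP}-\theta_0)\xrightarrow{d}N(0,1)$$
*if and only if*
$$\mathbb E\big[\phi^2\mathbf 1\{|\phi|>\varepsilon\sqrt n\}\big]\to0\quad\text{for every }\varepsilon>0. \tag{3.1}$$
*Condition (3.1) holds in every fixed model.*

**Remark 3.1.** Theorem 3.1 differs from the printed Theorem 5.1 of Qiu (2022) in three places. Appendix C shows that the printed statement, read literally, is false in each.

1. The printed remainder is $O_p(\xi_k^2\mathbf r_{\gamma_0}/\sqrt n)$ alone. The original proof establishes this term plus an unspecified $o_p(1)$, which $\delta_n$ makes explicit. The printed rate follows whenever $\delta_n\lesssim\xi_k^2\mathbf r_{\gamma_0}/\sqrt n$.
2. Assumption N is not printed. Its two parts are used in Qiu's Lemmas D.1(iv) and B.3, respectively.
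3. Condition (3.1) is not printed, although the model may vary with $n$. Since (3.1) is also necessary, part (ii) covers every case under its hypotheses in which the normal limit holds.

**Remark 3.2.** The proof never uses the upper bound on the eigenvalues of $G$. Also, the penalty enters only through inequality (A.7), which holds for all penalties simultaneously. Under Assumption N and the other hypotheses of the theorem, $R_n=o_p(1)$ therefore remains true for any data-dependent $\lambda_n\geq0$ with $\sqrt n\lambda_n=o_p(1)$, even one that depends on the outcomes.

# Appendix

**Notations.** Let $\|f\|_n:=(\mathbb E_nf^2)^{1/2}$. When $\hat G$ is invertible, $\Pi f:=p'\hat G^{-1}\mathbb E_n[pf]$ is the orthogonal projection onto $\Theta_n$ for this norm. Define
$$\Delta(f):=\mathbb E_n[m(W,f)-\alpha_0f],\qquad D:=\Delta(p)\in\mathbb R^k,\qquad U:=\mathbb E_n[pu]\in\mathbb R^k.$$
Thus $D$ is the imbalance left in the sample by the true weights $\alpha_0$. Finally, let
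$$\kappa:=\lambda_{\min}(G)/6,\qquad\mathcal E:=\{\lambda_{\min}(\hat G)>\kappa\},\qquad\mathbb E_{\mathcal E}[X]:=\mathbb E[X\mathbf 1_{\mathcal E}].$$

## A Proofs of main results

### Proof of Theorem 3.1

**Proof of statement (i).** Assumption S gives $1/\kappa\lesssim1$, and Lemma B.1 below gives $\Pr(\mathcal E)\to1$. By Markov's inequality it suffices to show that
$$\mathbb E_{\mathcal E}|R_n|\lesssim\xi_k^2\mathbf r_{\gamma_0}/\sqrt n+\delta_n. \tag{A.1}$$

*Step 1: an exact identity without the penalty.* On $\mathcal E$, let
$$\hat\alpha:=p'\hat G^{-1}\hat P,\qquad \hat\theta:=\mathbb E_n[\hat\alpha Y],\qquad v:=\alpha_0-\Pi\alpha_0.$$
Since $\hat P=\mathbb E_n[p\alpha_0]+D$, the error in the weights is
$$h:=\hat\alpha-\alpha_0=p'\hat G^{-1}D-v.$$
The two terms on the right are orthogonal in the sample, and $\Pi\alpha_0$ is the best sample approximation to $\alpha_0$ in $\Theta_n$. Hence
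$$\|v\|_n\le\|\alpha_0-a_b'p\|_n\le\mathbf r_{\alpha_0},\qquad \|h\|_n^2=D'\hat G^{-1}D+\|v\|_n^2\le\frac{\|D\|^2}{\kappa}+\mathbf r_{\alpha_0}^2. \tag{A.2}$$

Because $\mathbb E_n[\hat\alpha p]=\hat P$, we have $\mathbb E_n[\hat\alpha f]=\mathbb E_n[m(W,f)]$ for all $f\in\Theta_n$. Write $Y=(\gamma_0-u)+(u+e)$ and take $f=\gamma_0-u$. This gives
$$\hat\theta=\mathbb E_n[m(W,\gamma_0-u)]+\mathbb E_n[(\alpha_0+h)(u+e)].$$
Substituting $\mathbb E_n[hu]=D'\hat G^{-1}U-\mathbb E_n[vu]$, we obtain
$$\hat\theta-\theta_0-\mathbb E_n\phi=\mathbb E_n[he]+D'\hat G^{-1}U-\mathbb E_n[vu]-\Delta(u). \tag{A.3}$$

*Step 2: three variances.* With $g:=\gamma_0-\beta_b'p$ we have $u=g-\mathcal L_ng$. Therefore
$$\|u\|_{\mathbb P,2}\le\mathbf r_{\gamma_0},\qquad\|u\|_{\mathbb P,\infty}\le(1+\ell_k)\mathbf r_{\gamma_0}.$$
By (2.1) and $\mathbb E[pu]=0$, each of $D$, $U$ and $\Delta(u)$ is an average of centered i.i.d. terms. Assumption O then gives
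$$n\mathbb E\|D\|^2\le2\sum_{j=1}^k\mathbb E[m^2(W,p_j)]+2\mathbb E\big[\alpha_0^2\|p\|^2\big]\lesssim\xi_k^2, \tag{A.4}$$
$$n\mathbb E\|U\|^2=\mathbb E\big[u^2\|p\|^2\big]\le\xi_k^2\mathbf r_{\gamma_0}^2, \tag{A.5}$$
$$n\mathbb E[\Delta(u)^2]\lesssim\mathbb Eu^2+\mathbb E[\alpha_0^2u^2]\lesssim\big[1+(\|\alpha_0\|_{\mathbb P,\infty}\wedge\ell_k)\big]^2\mathbf r_{\gamma_0}^2. \tag{A.6}$$
In the last inequality, we bound one factor of $\alpha_0u$ in sup norm and the other in mean square, and keep the better of the two bounds.

*Step 3: the four terms of (A.3).* The event $\mathcal E$ and the function $h$ depend only on $W_1,\dots,W_n$. Given these, the $e_i$ are independent and centered, with bounded variances. So (A.2) and (A.4) yield
$$\sqrt n\,\mathbb E_{\mathcal E}\big|\mathbb E_n[he]\big|\lesssim\big(\mathbb E_{\mathcal E}\|h\|_n^2\big)^{1/2}\lesssim\frac{\xi_k}{\sqrt n}+\mathbf r_{\alpha_0}.$$
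For the other three terms, the Cauchy–Schwarz inequality, (A.2) and (A.4)–(A.6) yield
$$\begin{aligned}
\sqrt n\,\mathbb E_{\mathcal E}|D'\hat G^{-1}U|&\le\frac{\sqrt n}{\kappa}\big(\mathbb E\|D\|^2\,\mathbb E\|U\|^2\big)^{1/2}\lesssim\frac{\xi_k^2}{\sqrt n}\mathbf r_{\gamma_0},\\
\sqrt n\,\mathbb E_{\mathcal E}\big|\mathbb E_n[vu]\big|&\le\sqrt n\,\mathbf r_{\alpha_0}\,\mathbb E\|u\|_n\le\sqrt n\,\mathbf r_{\alpha_0}\mathbf r_{\gamma_0},\\
\sqrt n\,\mathbb E|\Delta(u)|&\lesssim\big[1+(\|\alpha_0\|_{\mathbb P,\infty}\wedge\ell_k)\big]\mathbf r_{\gamma_0}.
\end{aligned}$$

*Step 4: the penalty.* On $\mathcal E$,
$$\hat G^{-1}-(\hat G+\lambda_nI)^{-1}=\lambda_n\hat G^{-1/2}(\hat G+\lambda_nI)^{-1}\hat G^{-1/2}.$$
Moreover, $\|\hat G^{-1/2}\hat P\|=\|\hat\alpha\|_n$ and $\|\hat G^{-1/2}\mathbb E_n[pY]\|=\|\Pi Y\|_n\le\|Y\|_n$. By (2.2),
$$|\tilde\theta_{BP}-\hat\theta|\le\frac{\lambda_n}{\kappa}\|\hat\alpha\|_n\|Y\|_n. \tag{A.7}$$
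Here $\mathbb E_{\mathcal E}\|\hat\alpha\|_n^2\le2\mathbb E\alpha_0^2+2\mathbb E_{\mathcal E}\|h\|_n^2\lesssim1$, by Step 3 and Assumption L. Also $\mathbb E\|Y\|_n^2=\|\gamma_0\|_{\mathbb P,2}^2+\mathbb Ee^2$. Hence
$$\sqrt n\,\mathbb E_{\mathcal E}|\tilde\theta_{BP}-\hat\theta|\lesssim\sqrt n\,\lambda_n\big(1+\|\gamma_0\|_{\mathbb P,2}\big).$$
Adding this to the bounds of Step 3 proves (A.1). Under Assumptions P, L and N, every term of $\delta_n$ tends to zero.

**Proof of statement (ii).** Let $\sigma_n^2:=\mathbb E\phi^2$. It is bounded above by Assumption O and away from zero by hypothesis. By (i), $R_n/\sigma_n=o_p(1)$, so the claimed limit holds if and only if $\sqrt n\,\mathbb E_n\phi/\sigma_n\xrightarrow{d}N(0,1)$.

For centered arrays that are i.i.d. within rows, the Lindeberg–Feller theorem (Kallenberg, 2002, Theorem 5.12) says that this convergence is equivalent to
$$\sigma_n^{-2}\,\mathbb E\big[\phi^2\mathbf 1\{|\phi|>\varepsilon\sigma_n\sqrt n\}\big]\to0\quad\text{for every }\varepsilon>0.$$
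By the bounds on $\sigma_n$, this is (3.1). In a fixed model $\phi$ does not depend on $n$, and (3.1) follows by dominated convergence. ∎

## B A lemma supporting Theorem 3.1

**Lemma B.1.** *Let $G$ be positive definite, let $\xi_k<\infty$, and put $\mu:=n\lambda_{\min}(G)/(3\xi_k^2)$. Then*
$$\Pr(\mathcal E^c)\le k\mu^{-1}\mathrm e^{-\mu/2}.$$
*Under Assumptions S and L, $\mu/\log k\to\infty$, and so $\Pr(\mathcal E)\to1$.*

*Proof.* Let $x_i:=p(W_i)/\xi_k$ and $S:=\sum_{i=1}^nx_ix_i'$. Then $\|x_i\|\le1$ and $\mathcal E^c=\{\lambda_{\min}(S)\le\mu/2\}$. Write $x:=x_n$ and $A:=S-xx'$.

We first show that
$$x'\mathrm e^{-S}x\ge\tfrac13\,x'\mathrm e^{-A}x. \tag{B.1}$$
Take orthonormal eigenbases with $Ay_j=a_jy_j$ and $Sz_l=s_lz_l$. Evaluating $y_j'(S-A)z_l$ in two ways gives
$$(s_l-a_j)\,y_j'z_l=(x'y_j)(x'z_l).$$
The trapezoid bound for a convex function gives $|\mathrm e^{-a}-\mathrm e^{-s}|\le\frac12|s-a|(\mathrm e^{-a}+\mathrm e^{-s})$. Therefore
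$$\begin{aligned}
x'\mathrm e^{-A}x-x'\mathrm e^{-S}x&=\sum_{j,l}(\mathrm e^{-a_j}-\mathrm e^{-s_l})(x'y_j)(y_j'z_l)(z_l'x)\\
&\le\frac12\sum_{j,l}(\mathrm e^{-a_j}+\mathrm e^{-s_l})(x'y_j)^2(x'z_l)^2\\
&=\frac{\|x\|^2}{2}\big(x'\mathrm e^{-A}x+x'\mathrm e^{-S}x\big).
\end{aligned}$$
Since $\|x\|\le1$, this rearranges to (B.1).

Now use, in turn, exchangeability, (B.1), the independence of $x$ and $A$, and the fact that the ordered eigenvalues of $S$ dominate those of $A$:
$$\mathbb E\operatorname{tr}(S\mathrm e^{-S})=n\,\mathbb E[x'\mathrm e^{-S}x]\ge\frac n3\,\mathbb E[x'\mathrm e^{-A}x]\ge\mu\,\mathbb E\operatorname{tr}\mathrm e^{-A}\ge\mu\,\mathbb E\operatorname{tr}\mathrm e^{-S}.$$
In other words, $\mathbb E\sum_{l=1}^k(s_l-\mu)\mathrm e^{-s_l}\ge0$.

The function $(s-\mu)\mathrm e^{-s}$ is at most $\mathrm e^{-\mu-1}$ for all $s$, and at most $-\frac\mu2\mathrm e^{-\mu/2}$ for $s\le\mu/2$. Consequently
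$$0\le k\,\mathrm e^{-\mu-1}-\frac\mu2\,\mathrm e^{-\mu/2}\Pr(\mathcal E^c),$$
which gives the claim. ∎

## C Examples for Remark 3.1

These examples are not used in the proof. Let $W=(T,Z)$ be uniform on $\{0,1\}\times\{-1,1\}$, and let $p=(1-T,\,2T)'$. Then $k=\xi_k=2$ and $G=\operatorname{diag}(1/2,\,2)$. Every example satisfies Assumptions O, S, P and L, and has $\xi_k^2\mathbf r_{\gamma_0}/\sqrt n\to0$ and $\mathbb E\phi^2=1$. Thus all the printed hypotheses hold.

In the first three examples, $m(w,f)$ is the average of $f$ over the four points of $\mathcal W$. The outcome is $Y=M(1-2T)+e$, where $e$ is independent of $W$ with mean zero and variance one. Then $\alpha_0=1$, $\theta_0=0$, $\phi=e$ and $\mathbf r_{\alpha_0}=\mathbf r_{\gamma_0}=0$. Let $\hat\pi:=\mathbb E_nT$, and let $\bar e_t$ be the mean of the $e_i$ with $T_i=t$. When $0<\hat\pi<1$, (2.2) reads
$$\tilde\theta_{BP}=\frac{1-\hat\pi}{1-\hat\pi+\lambda_n}\cdot\frac{\bar e_0+M}{2}+\frac{4\hat\pi}{4\hat\pi+\lambda_n}\cdot\frac{\bar e_1-M}{2}.$$

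**Example C.1. The term $\delta_n$ cannot be omitted.** Let $M=\lambda_n=0$ and $e\sim N(0,1)$. Then $R_n=\sqrt n(\frac12-\hat\pi)(\bar e_1-\bar e_0)\neq0$ with probability tending to one, although $\xi_k^2\mathbf r_{\gamma_0}/\sqrt n=0$.

**Example C.2. The bound on $\|\gamma_0\|_{\mathbb P,2}$ cannot be omitted.** Let $M=n$, $\lambda_n=1/n$ and $e\sim N(0,1)$. Then $\tilde\theta_{BP}\xrightarrow{p}-1+\frac14\ne\theta_0$.

**Example C.3. Condition (3.1) is not automatic.** Let $M=\lambda_n=0$. Let $e$ equal each of $\pm\sqrt n$ with probability $1/(2n)$, and zero otherwise. Assumption N holds, but $\Pr(\tilde\theta_{BP}=\theta_0)\ge(1-1/n)^n\to\mathrm e^{-1}$. This rules out a standard normal limit.

**Example C.4. The condition $\mathbf r_{\gamma_0}\to0$ cannot be omitted.** Now let $Y=Z$, $\lambda_n=0$ and $m((t,z),f)=z\,\mathbb E[Zf(W)]$. Then $\alpha_0=0$, $\mathbf r_{\alpha_0}=0$, $u=\phi=Z$, and $\mathbf r_{\gamma_0}=1$ with $\beta_b=0$. Since $m(w,p)=0$, we have $\tilde\theta_{BP}=0=\theta_0$. Hence $R_n=-\sqrt n\,\mathbb E_nZ$ does not vanish, and the normal limit fails.
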